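\documentclass[aps,pre,onecolumn,12pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The dynamical glass transition of the random orthogonal model:\\
a proof for synchronous and asynchronous Monte Carlo dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Replica and dynamical mean-field calculations place the dynamical glass transition of the zero-field Ising random orthogonal model at $T_d\simeq0.1336$.
We prove that this temperature is a sharp threshold for both the synchronous Monte Carlo method (SyncMC) and asynchronous Metropolis--Hastings dynamics, in the following sense.
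Measure the disorder-averaged Edwards--Anderson parameter over a time window of fixed length, with the number of spins $N$ sent to infinity first.
Below $T_d$ this parameter is at least $1/2$, up to any prescribed error, for every initial condition and for all waiting times outside a set of $N$-independent size.
Above $T_d$, slow cooling at an $N$-independent rate brings the system within arbitrarily small relative entropy per spin of the Boltzmann distribution, and the parameter becomes arbitrarily small on long windows.
The proof analyzes all states of vanishing dissipation per spin, and assumes neither time-scale separation nor a replica ansatz.
We do not treat an abrupt quench to $T>T_d$, and we do not determine the aging behavior beyond the plateau.
\end{abstract}

\maketitle

\section{Introduction}

In mean-field theories of glasses, a liquid ceases to relax at a dynamical temperature $T_d$ that lies above the thermodynamic transition.
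A standard Ising example is the random orthogonal model (ROM) of Marinari, Parisi and Ritort~\cite{MPR}.
Kabashima~\cite{K1} compared two dynamics for it: asynchronous Metropolis--Hastings (MH) updates, and SyncMC~\cite{K2,K3}, which resamples all spins at once by means of a Gaussian field.
He concluded from dynamical mean-field theory (DMFT) that both freeze at $T_d\simeq0.1336$.
That calculation assumes a separation of time scales, the fluctuation--dissipation theorem (FDT) on the fast scale, and one-step aging of the Cugliandolo--Kurchan type~\cite{CK}.

Rigorous work on rotationally invariant couplings includes the state evolution of message-passing iterations~\cite{RSF,Fan} and a variational formula for the free energy~\cite{OAI}.
Closest to our subject, Fan, Misiakiewicz, Wang and Wen~\cite{FMWW} established the mean-field limit of Langevin dynamics and used it to obtain the replica-symmetric free energy at high temperature.
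For $p$-spin models, slow relaxation has been deduced from static properties such as point-to-set correlations and shattering~\cite{MS,AMS,GJK}.
Such arguments concern a system started in equilibrium or inside a given well. They leave open that some other preparation produces a state that remains liquid.
We know of no earlier proof that locates the dynamical transition of the ROM.

We obtain three results for the zero-field ROM, all for averages over the couplings and with $N\to\infty$ taken before the observation window grows.
\begin{enumerate}
\item Below $T_d$, both dynamics are frozen at all waiting times outside a set of bounded size [Theorem~\ref{thm:main}(a)]. The initial condition may depend on the couplings, and the waiting time may grow arbitrarily fast with $N$. Quenches, annealed samples and equilibrium are all included.
\item Above $T_d$, both dynamics reach the equilibrium liquid under slow cooling, to any given accuracy per spin, in a time independent of $N$ [Theorem~\ref{thm:main}(b)].
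\item In a state of vanishing dissipation per spin, the plateau $q$ of the correlation function is either zero or larger than $1/2$, and it satisfies an explicit family of inequalities (Theorem~\ref{thm:states}).
\end{enumerate}

We do not solve the dynamics that prepares the system. We show that it produces states of small dissipation, and we probe an arbitrary state of this kind by running SyncMC from it.
A configuration carries at most $N$ bits of information about the couplings. The probe therefore eventually sees fresh Gaussian randomness, however the state was prepared.
This gives an exact single-spin process, and a variational bound for that process gives $T_d$.

Several ingredients are borrowed.
Cugliandolo, Dean and Kurchan~\cite{CDK} bounded violations of the FDT by entropy production.
Liu et al.~\cite{LMRRW} introduced locally stationary distributions and transferred local stationarity from single-spin updates to Gaussian-field samplers.
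We use the conditioning technique of Refs.~\cite{Bolt,RSF}, together with an entropy pigeonhole argument like that of the pinning lemma~\cite{Mon}.
The form of the effective process, the discrete FDT of its bath and the representation of a bath by relaxing modes appear, at the level of DMFT, in Refs.~\cite{K1,K3}.
Our plateau inequality is an Ising counterpart of the maximum property of mode-coupling theory~\cite{Gotze}.

Section~\ref{sec:model} gives the definitions and the main theorem, and Sec.~\ref{sec:states} introduces locally stationary states.
Their effective process is derived in Sec.~\ref{sec:eff} and their plateau is analyzed in Sec.~\ref{sec:plateau}.
Section~\ref{sec:dyn} returns to the two dynamics, and Sec.~\ref{sec:disc} discusses what remains open. The appendices contain the auxiliary estimates.

\section{Model and dynamics}
\label{sec:model}

\subsection{Model}

Let $N$ be even and $J=O^\top DO$, where $O$ is Haar orthogonal and $D$ is diagonal with $N/2$ entries equal to each of $\pm1$. Thus $J^2=I$.
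The Boltzmann distribution on $\{\pm1\}^N$ is $\mu_\beta(\sigma)\propto e^{\beta\sigma\cdot J\sigma/2}$, with $\beta=1/T$.
The R-transform of the spectrum is
\begin{equation}
\RR(z)=\frac{\sqrt{1+4z^2}-1}{2z},\qquad \RR=z(1-\RR^2).
\end{equation}
We write $\sigma^i$ for $\sigma$ with spin $i$ flipped, and $\partial_if(\sigma)=f(\sigma^i)-f(\sigma)$.
The letters $Z,Z'$ denote independent standard normal variables, and $\mathsf N$ denotes a normal law.

\subsection{The two dynamics}

In asynchronous MH, spin $i$ flips in continuous time at rate $w_i(\sigma)=\min\{1,\mu_\beta(\sigma^i)/\mu_\beta(\sigma)\}$.

For SyncMC, fix $c\ge1$ and put $B=\beta(J+cI)$. One step is
\begin{equation}
x(t)=B\sigma(t)+B^{1/2}\zeta(t),\qquad \sigma_i(t+1)=\mathrm{sgn}\big(\tanh x_i(t)-U_i(t)\big),
\label{eq:sync}
\end{equation}
where the $\zeta_i(t)$ are standard normal, the $U_i(t)$ are uniform on $[-1,1]$, and all are independent. Our $x$ is $\beta$ times the field of Ref.~\cite{K1}.
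Let $P$ be the transition operator and $\pi_x$ the product measure with means $\tanh x_i$. If $\sigma(t)\sim\mu_\beta$, its conditional law given $x(t)=x$ is $\pi_x$.

For SyncMC, time integrals below mean sums, and the measure of a set of times means its cardinality.
The law of $\sigma(t)$ given $J$ is $\nu_t$. The Edwards--Anderson parameter on a window of integer length $\tau$ is
\begin{equation}
Q_N(t,\tau)=\frac1N\,\E\Big|\frac1\tau\int_t^{t+\tau}\sigma(s)\,ds\Big|^2 ,
\end{equation}
where $\E$ includes the average over $J$. It is the average of the two-time correlation function over the window.

\subsection{Main theorem}

The function $\Psi(v)=\E\tanh(v+\sqrt vZ)=\E\tanh^2(v+\sqrt vZ)$ is strictly increasing. Consider the following condition on $q\in[0,1]$:
\begin{equation}
\Psi\big(v_\beta(q,y)\big)\le y\quad\text{for all }y\in[q,1],\qquad
v_\beta(q,y)=\beta\big[\RR(\beta(1-q))-\RR(\beta(1-y))\big].
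\label{eq:cond}
\end{equation}
Let $\beta_d=1/T_d$ be the supremum of the $\beta$ for which $q=0$ satisfies Eq.~\eqref{eq:cond}.
Since $(z\RR)'=2z/\sqrt{1+4z^2}$ is increasing, $v_\beta(0,y)$ is strictly increasing in $\beta$ for $y>0$. Hence
\begin{equation}
\Psi(v_\beta(0,y))<y\qquad(0<y\le1,\ \beta<\beta_d).
\label{eq:above}
\end{equation}
Thus $T_d$ is the temperature at which $q=\Psi(v_\beta(0,q))$ acquires a nonzero solution.
This is the plateau equation of Ref.~\cite{K1} with fluctuation--dissipation ratio one, and its numerical solution there gives $T_d\simeq0.1336$.
Let $q_*(\beta)$ be the smallest $q\in[1/2,1]$ that satisfies Eq.~\eqref{eq:cond}.

\begin{theorem}
\label{thm:main}
The following hold for asynchronous MH and for SyncMC with any fixed $c\ge1$.

(a) Let $T<T_d$, $\tau\ge1$ and $\epsilon>0$. There are $L$ and $N_0$ such that, for $N\ge N_0$ and every initial law, possibly depending on $J$,
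\[
Q_N(t,\tau)\ge q_*(\beta)-\epsilon
\]
for all $t\ge0$ outside a set of measure at most $L$.

(b) Let $T>T_d$. Start from a uniform configuration independent of $J$, and use the inverse temperature $\beta(t)=\beta\min(t/M,1)$. Then
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\frac1N\E\,\KL(\nu_M\|\mu_\beta)=0,\qquad
\lim_{\tau\to\infty}\limsup_{M\to\infty}\limsup_{N\to\infty}Q_N(M,\tau)=0 .
\]
\end{theorem}

The bound $q_*\ge1/2$ improves at lower temperatures. Indeed, $1-\Psi(v)=e^{-v/2}\E\,\mathrm{sech}(\sqrt vZ)\le e^{-v/2}\sqrt{\pi/2v}$.
At $T=0.1$, any $q\le0.7$ has $v_\beta(q,0.98)>6.5$ and so violates Eq.~\eqref{eq:cond}; hence $q_*>0.7$.
Taking $y=1-T$ shows likewise that $q_*\to1$ as $T\to0$.

\section{Locally stationary states}
\label{sec:states}

All inverse temperatures lie in a fixed interval $[0,\beta_1]$. Constants denoted $\kappa$ depend only on $\beta_1$, on $c$ and on their subscripts.

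\subsection{Dissipation}

Fix $J$, let $\sigma\sim\nu$, and let $\sigma\to x\to\sigma'$ be one SyncMC step. Define
\begin{equation}
\cD(\nu)=\E\,\KL\big(\nu(\cdot\,|\,x)\,\|\,\pi_x\big).
\end{equation}
By the chain rule and data processing, one step lowers $\KL(\nu\|\mu_\beta)$ by at least $\cD(\nu)$.

A map $f:\{\pm1\}^N\to\mathbb R^N$ is \emph{regular} with constant $\Lambda$ if, at every $\sigma$,
\begin{equation}
|f|\le\Lambda\sqrt N,\qquad \sum_i(a\cdot\partial_if)^2\le\Lambda^2|a|^2\quad(a\in\mathbb R^N).
\label{eq:reg}
\end{equation}
A scalar function $W$ is \emph{extensive} if $\sum_i(\partial_iW)^2\le\Lambda^2N$. In both cases $\Lambda$ is independent of $N$ and $J$.
The scalar product of two regular maps is extensive, by the discrete product rule.
So is $\sum_j\varphi(\beta\sigma_j(J\sigma)_j)$ when $\varphi,\varphi',\varphi''$ are bounded: by Taylor expansion, its $i$th difference is $\sigma_i(Ja)_i+O(1)$ for a vector $a$ with bounded entries.

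We use two standard facts~\cite{BLM}. Under a product measure on the cube,
\begin{equation}
\sum_i(\partial_ig)^2\le\Lambda^2\ \text{everywhere}\quad\Longrightarrow\quad \log\E e^{g-\E g}\le\Lambda^2/2 .
\label{eq:subg}
\end{equation}
For two laws $p,p'$ and an event $A$,
\begin{equation}
p'(A)\le\frac{\KL(p'\|p)+\log2}{\log(1/p(A))}.
\label{eq:ent}
\end{equation}

\begin{lemma}
\label{lem:step}
(i) If $f$ is regular, then $F(x)=\pi_xf$ is Lipschitz and $Pf$ is regular. Moreover,
$\sum_i|\partial_iPf|^2\le\kappa\,(P|f|^2-|Pf|^2)$.

(ii) $\E\,\KL\big(\mathrm{law}(x|\sigma')\,\|\,\mathsf N(B\sigma',B)\big)\le\kappa\cD(\nu)$, and $\cD(\nu P)\le\kappa\cD(\nu)$.

(iii) If $W$ is extensive, then $\Prob(|W(\sigma')-W(\sigma)|>\epsilon N)\le\kappa_{\epsilon,\Lambda}(\cD(\nu)+1)/N$.
\end{lemma}

For reversible flip rates $w_i\le1$, put $\alpha_i(\sigma)=\nu(\sigma)w_i(\sigma)$ and
\begin{equation}
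\cI(\nu)=\frac12\sum_{\sigma,i}\big(\alpha_i(\sigma)-\alpha_i(\sigma^i)\big)\log\frac{\alpha_i(\sigma)}{\alpha_i(\sigma^i)},\qquad
\cE(f)=\E_\nu\sum_iw_i|\partial_if|^2 .
\end{equation}
Along the corresponding dynamics, the relative entropy decreases at rate $\cI(\nu_t)$.

\begin{lemma}
\label{lem:flux}
(i) If $a_i(\sigma^i)=-a_i(\sigma)$, then $|\E_\nu\sum_iw_ia_i|^2\le\cI\;\E_\nu\sum_iw_ia_i^2$.

(ii) If $u$ satisfies the second bound in Eq.~\eqref{eq:reg} and $|f|\le\sqrt N$, then
\[
\Big|\E_\nu\sum_iw_i\,\partial_iu\cdot f(\sigma)\Big|\le\sqrt{\cE(u)\cE(f)}+2\Lambda\sqrt{\cI\,(N+\cE(f))} .
\]
The same holds with $f(\sigma^i)$ in place of $f(\sigma)$.

(iii) Let $\cI,\cE$ refer to the MH rates. Let $\cI^x,\cE^x$ refer to the law $\nu(\cdot|x)$ and the heat-bath rates of $\pi_x$. Then
$\cD(\nu)\le\E\,\cI^x\le\cI(\nu)$ and $\E\,\cE^x(f)\le\cE(f)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:step}.

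\subsection{The set of limiting states}

Let $m_k(\sigma)$ be the mean configuration after $k$ SyncMC steps from $\sigma$, so that $m_0=\sigma$. Each $m_k$ is regular by Lemma~\ref{lem:step}.
The \emph{data} of $(\beta,J,\sigma)$ are
\begin{equation}
\beta,\qquad c_{jk}=\frac{m_j\cdot m_k}N\quad(j,k\ge0),\qquad e=\frac{\sigma\cdot J\sigma}N,\qquad \ell=\frac1N\sum_i\delta_{\beta\sigma_i(J\sigma)_i}.
\end{equation}
The second moment of $\ell$ is at most $\beta_1^2$. With the product and weak topologies, the data therefore lie in a compact metrizable space.

A point of this space is a \emph{locally stationary state} if, along some sequence $N\to\infty$, there are numbers $\beta_N$ and joint laws of $(J,\sigma)$ with three properties:
\begin{itemize}
\item their density with respect to independent Haar $J$ and uniform $\sigma$ is at most $4^N$;
\item $\E\cD=o(N)$, where $\cD$ is evaluated on the law of $\sigma$ given $J$;
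\item the data converge in probability to the given point.
\end{itemize}
The set $\cK$ of these states is compact, by a diagonal argument.

\begin{lemma}
\label{lem:linear}
Let $\mathcal A$ be a closed set of data disjoint from $\cK$. For large $N$, every $\beta\le\beta_1$ and every law of $(J,\sigma)$ in which $J$ is Haar,
\[
\Prob(\mathrm{data}\in\mathcal A)\le\kappa_{\mathcal A}(\E\cD+1)/N .
\]
\end{lemma}

\begin{proof}
Each point outside $\cK$ has a neighborhood $\mathcal O$ and a $\delta>0$ such that, for large $N$, every law of density at most $4^N$ with data in $\mathcal O$ has $\E\cD\ge\delta N$.
Otherwise a diagonal sequence would put that point in $\cK$.
Let $p=\Prob(\mathrm{data}\in\mathcal O)$. If $p\ge2^{-N}$, conditioning on this event gives a law of the kind just described.
Revealing one bit raises the mean relative entropy in the definition of $\cD$ by at most $\log2$. Hence $p\,\delta N\le\E\cD+\log2$.
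Finitely many such neighborhoods cover $\mathcal A$.
\end{proof}

Put $\ell_\beta=\mathsf N(\beta\RR(\beta),\beta\RR(\beta))$.

\begin{theorem}
\label{thm:states}
In every state of $\cK$, $c_{jk}=C(j+k)$, where $C$ is the moment sequence of a probability measure on $[0,1]$. The plateau $q=\lim_nC(n)$ has the following properties.

(i) It satisfies Eq.~\eqref{eq:cond}.

(ii) Either $q=0$ or $q>1/2$.

(iii) If $q=0$, then $e=\RR(\beta)$ and $\ell=\ell_\beta$.

(iv) If $\ell=\ell_\beta$, then $q=\Psi(v_\beta(0,q))$.
\end{theorem}

The proof occupies Secs.~\ref{sec:eff} and \ref{sec:plateau}.

\section{Effective process of a locally stationary state}
\label{sec:eff}

\subsection{Passing to the limit}

Fix a state in $\cK$ and a sequence of laws that realizes it, and run SyncMC from $\sigma$. Let
\[
V_t=\mathrm{span}\{\sigma(s),J\sigma(s),\zeta(s),J\zeta(s):s<t\},
\]
which is invariant under $J$. Let $e_t$ be the component of $\sigma(t)$ orthogonal to $V_t$, rescaled to length $\sqrt N$. If that component vanishes, choose any such vector in $V_t^\perp$.
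We write $\langle u,v\rangle=u\cdot v/N$.

\begin{lemma}
\label{lem:innov}
There are times $t_N\to\infty$, growing as slowly as desired, with the following property. Move the time origin to $t_N$ and fix a window $s_0\le s\le s_1$. Then, asymptotically in probability:

(i) the vectors $e_s,Je_s,\zeta(s),J\zeta(s)$ are orthonormal and orthogonal to $V_{s_0}$;

(ii) at a uniformly chosen site, the entries of $Je_s,\zeta(s),J\zeta(s)$ are standard normal and those of $U(s)$ are uniform. They are independent of one another and of the entries of $\sigma(s_0),v_1,\dots,v_k$. For each fixed $k$, this holds simultaneously for all $v_1,\dots,v_k\in V_{s_0}$ of length $O(\sqrt N)$.
\end{lemma}

The proof is in Appendix~\ref{app:innov}.
By Lemma~\ref{lem:step}(ii) and (iii), we can take $t_N$ so small that the dissipation in each window is still $o(N)$ and the data at time $t_N$ still converge to the given state.

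\paragraph{Forward and backward relations.}
Let $f$ be regular and $F$ Lipschitz, and let $\bar F(\sigma)$ be the mean of $F$ under $\mathsf N(B\sigma,B)$. Consider the increments
\begin{equation}
f(\sigma(t+1))-\pi_{x(t)}f,\qquad F(x(t))-\bar F(\sigma(t)).
\label{eq:fwd}
\end{equation}
Given $J$ and everything that precedes the respective half step, their linear functionals are sub-Gaussian uniformly in $N$, by Eq.~\eqref{eq:subg} and Gaussian concentration.
They are therefore asymptotically orthogonal to every earlier vector of length $O(\sqrt N)$ and to every earlier subspace of dimension $o(N)$.

The mirror images of these increments are
\begin{equation}
f(\sigma(t))-\pi_{x(t)}f,\qquad F(x(t))-\bar F(\sigma(t+1)).
\label{eq:bwd}
\end{equation}
They are asymptotically orthogonal to every vector of length $O(\sqrt N)$ determined by $J$ and by the chain from $x(t)$ on, or from $\sigma(t+1)$ on, respectively.
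Indeed, each backward kernel is at mean relative entropy $o(N)$ from the forward kernel, by the definition of $\cD$ and Lemma~\ref{lem:step}(ii), and Eq.~\eqref{eq:ent} applies.

\paragraph{Vectors and random variables.}
We need countably many of these statements, each valid in probability. Choose one realization for each $N$ along which all of them hold.
Along a subsequence, all inner products and all empirical laws of entries converge.
Each vector then has two limits, which we denote by the same symbol: an element of a Hilbert space on which $J$ acts as an orthogonal involution, and a random variable.
By Fatou's lemma, linear identities and norm limits pass from the vectors to the random variables.
Also $\langle u,v\rangle=\E[uv]$ whenever $u$ has bounded entries. Until Sec.~\ref{sec:dyn} we work in this limit.

\subsection{Correlation and response}

Put $\langle u,v\rangle_\pm=\langle u,(1\pm J)v\rangle$ and $m_k(t)=m_k(\sigma(t))$. Define
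\[
C_\pm(n)=\langle\sigma(t),\sigma(t+n)\rangle_\pm=\langle\sigma(t),m_n(t)\rangle_\pm,\qquad C=(C_++C_-)/2 .
\]
These do not depend on $t$, by Lemma~\ref{lem:step}(iii).
Apply Eq.~\eqref{eq:bwd} to the earlier spin and Eq.~\eqref{eq:fwd} to the later one until the two times meet. This gives
\begin{equation}
C_\pm(j+k)=\langle m_j(t),m_k(t)\rangle_\pm,\qquad C_\pm(j+k+1)=\langle\pi_{x(t)}m_j,\pi_{x(t)}m_k\rangle_\pm .
\label{eq:hankel}
\end{equation}
Both Hankel matrices are positive semidefinite and $C_\pm$ is bounded. Hence $C_\pm$ is the moment sequence of a positive measure on $[0,1]$, which proves the first assertion of Theorem~\ref{thm:states}.

By Eq.~\eqref{eq:hankel}, $m_k(t)$ converges as $k\to\infty$ to a vector $m$ with $\|m\|^2=q$.
The limit does not depend on $t$, because $\langle m_k(t),m_k(t+1)\rangle=C(2k+1)\to q$.
Since $\langle m,\sigma(t)\rangle=q$, the vector $m$ is also the limit of the time averages of $\sigma$, over either the past or the future.

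Let $\delta(s)=\sigma(s+1)-\tanh x(s)$. The same relations give the discrete FDT
\begin{equation}
\langle\sigma(t),\delta(s)\rangle_\pm=G_\pm(t-s),\qquad G_\pm(n)=C_\pm(n-1)-C_\pm(n)\quad(n\ge1),
\label{eq:fdt}
\end{equation}
with $G_\pm(n)=0$ for $n\le0$. Put $G=(G_++G_-)/2$. We identify a sequence with its convolution operator, and write $\tilde G(z)=\sum_nG(n)z^n$.

\subsection{The retarded self-interaction}

Fix a window starting at $s_0$. Let $\Pi$ project onto $V_{s_0}$, and put $\sigma^\perp=(1-\Pi)\sigma$.
Let $\cG$ be the Gaussian space spanned by $Je_s,\zeta(s),J\zeta(s)$ for $s$ in the window.
Then $\sigma^\perp(t)$ is the sum of a vector $u(t)\in\mathrm{span}\{e_s:s_0\le s\le t\}$ and an element of $\cG$ that involves only times $s<t$.

The coefficient of $e_t$ in $u(t)$ is nonzero, because $\delta(t-1)\perp V_t$ while $\langle\sigma(t),\delta(t-1)\rangle=\E\,\mathrm{sech}^2x(t-1)>0$.
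Thus the $u(t)$ are linearly independent. There is a unique strictly lower triangular matrix $\Gamma$ such that the component of $J\sigma^\perp$ along the $e_s$ is $\Gamma u$.
Consequently $\phi=J\sigma^\perp-\Gamma\sigma^\perp$ lies in $\cG$, and
\begin{equation}
x=K\sigma+\xi_{s_0}+\eta_{s_0},\qquad K=\beta(c+\Gamma),
\label{eq:eff}
\end{equation}
where $\xi_{s_0}=\beta\phi+B^{1/2}\zeta\in\cG$ and $\eta_{s_0}=\beta(J-\Gamma)\Pi\sigma$. Here we used that $B^{1/2}$ is a linear combination of $I$ and $J$.

By Lemma~\ref{lem:innov}, the three families $\cG$, $(U(s))_s$ and $(\eta_{s_0},\sigma(s_0))$ are independent.
By induction on time, ties in Eq.~\eqref{eq:sync} have probability zero. Given the other inputs, the spin path therefore has weight $\prod_se^{\sigma(s+1)x(s)}/2\cosh x(s)$.
The logarithmic derivative of this weight with respect to $\xi_{s_0}(s)$ is $\delta(s)$.
For $g\in\cG$ and a bounded $f$ that is a function of the spins, of $\xi_{s_0}$ (with bounded derivatives) and of variables in $V_{s_0}$, Gaussian integration by parts gives
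\begin{equation}
\E[gf]=\sum_s\langle g,\xi_{s_0}(s)\rangle\,\E\Big[f\,\delta(s)+\frac{\partial f}{\partial\xi_{s_0}(s)}\Big].
\label{eq:ibp}
\end{equation}
In particular, the projection of $\sigma$ onto $\cG$ is $G\xi_{s_0}$.

Let a prime denote the component along the vectors $Je_s$. We have $\sigma'=\beta G\phi'$ and $\phi'=Ju-\Gamma\sigma'$, so that $J\phi'=(1+\beta\Gamma G)^{-1}u$.
On the other hand, $\Gamma u=J\sigma'=\beta GJ\phi'$. Hence $\Gamma=\beta(1-\Gamma^2)G$.
This equation determines a strictly lower triangular matrix recursively, and so
\begin{equation}
\Gamma=\RR(\beta G).
\end{equation}
In particular, $\Gamma$ is a convolution and does not depend on $s_0$.

Since $\delta(s)$ is orthogonal to $\cG$ and to $V_{s_0}$, we also have $\langle J\sigma(t),\delta(s)\rangle=(\Gamma G)(t-s)$. Therefore
\begin{equation}
G_\pm=(1\pm\Gamma)G,\qquad \beta(1\mp\Gamma)G_\pm=\Gamma,\qquad \Gamma=\frac{\beta G_\pm}{1\pm\beta G_\pm}.
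\label{eq:dyson}
\end{equation}

\subsection{The bath}

\paragraph{Relaxation modes.}
Let $\mathsf M_\pm$ be multiplication by $\rho\in[0,1]$ in $L^2$ of the measure representing $C_\pm$, and let $a=\sqrt{\beta(1-\rho)}$.
Then $\beta\tilde G_\pm(1/y)=a^\top(y-\mathsf M_\pm)^{-1}a$. Equation~\eqref{eq:dyson} and the rank-one resolvent formula give
\[
\tilde\Gamma(1/y)=a^\top(y-\mathsf M_\pm\pm aa^\top)^{-1}a=\int\frac{\gamma(d\rho)}{y-\rho}
\]
for a positive measure $\gamma$. The upper signs show that $\gamma$ is supported in $(-\infty,1]$, and the lower signs that it is supported in $[0,\infty)$.
In the last identity of Eq.~\eqref{eq:dyson}, let $y\downarrow1$ with the upper signs and $y\uparrow0$ with the lower signs. We obtain
\begin{equation}
r:=\sum_n\Gamma(n)=\int\frac{\gamma(d\rho)}{1-\rho}<1,\qquad \int\frac{\gamma(d\rho)}\rho\le1\le c .
\end{equation}
Since $\tilde G(1)=1-q$, we have $r=\RR(\beta(1-q))$. We can now define a finite positive measure on $[0,1)$ and its moments,
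\begin{equation}
\lambda(d\rho)=\frac{\beta\,\gamma(d\rho)}{\rho(1-\rho)}+\beta\Big(c-\int\frac{d\gamma}\rho\Big)\delta_0(d\rho),\qquad \cN(n)=\int\rho^{|n|}\,d\lambda .
\label{eq:lambda}
\end{equation}
They satisfy
\begin{equation}
K(n)=\cN(n)-\cN(n+1)\quad(n\ge0),\qquad \cN(0)=\beta(c+r).
\label{eq:bathfdt}
\end{equation}

\paragraph{The static field.}
By Eq.~\eqref{eq:fwd}, $\Pi\sigma(s)=\Pi m_{s-s_0}(s_0)$. Also $\Pi m=m$, since $m$ is a limit of past averages.
Hence $\Pi\sigma(s)\to m$ as $s_0\to-\infty$. Because $\Gamma$ is summable,
\begin{equation}
\eta_{s_0}(t)\to b:=\beta(J-r)m,\qquad \xi_{s_0}\to\xi:=\beta(J-\Gamma)(\sigma-m)+B^{1/2}\zeta .
\label{eq:static}
\end{equation}
The norms of the $\xi_{s_0}(t)$ are bounded uniformly in $s_0$ and $t$.

\paragraph{The noise covariance.}
We claim that the covariance $S$ of $\xi$ equals $\cN$.
Put $B_\pm=\beta(c\pm1)$ and $k_\pm=\beta(\pm1-\Gamma)$. In this paragraph $z$ denotes the unit shift and a bar denotes time reversal of a sequence.
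Equations~\eqref{eq:fwd} and \eqref{eq:bwd} with $F(x)=x$ give $\langle\sigma(t),B^{1/2}\zeta(s)\rangle_\pm=B_\pm G_\pm(t-s)$.
Equation~\eqref{eq:fdt} gives $(z-1)C_\pm=G_\pm-z\bar G_\pm$ for the even extension of $C_\pm$, and Eq.~\eqref{eq:dyson} gives $k_\pm G_\pm=\pm\Gamma$.
The covariances of $\xi$ for the two inner products therefore obey
\[
(z-1)S_\pm=\pm(\bar k_\pm\Gamma-zk_\pm\bar\Gamma)+(z-1)B_\pm\big(1\pm(\Gamma+\bar\Gamma)\big).
\]
Averaging over the two signs yields
\[
(z-1)S=\beta(\Gamma-z\bar\Gamma)+\beta(z-1)(c+\Gamma+\bar\Gamma)=zK-\bar K=(z-1)\cN .
\]
Both $S$ and $\cN$ vanish at infinity, so $S=\cN$.

\subsection{Local equilibrium}

For $t\ge0$, define $\psi(t)$ by
\begin{equation}
x(t)=b+\sum_{s=0}^tK(t-s)\sigma(s)+\cN(t+1)\sigma(0)+\psi(t).
\label{eq:gibbs}
\end{equation}
By Eq.~\eqref{eq:eff}, for any $s_0<0$,
\[
\psi(t)=\xi_{s_0}(t)+\eta_{s_0}(t)-b+\sum_{s_0\le s<0}K(t-s)\sigma(s)-\cN(t+1)\sigma(0).
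\]
Thus $(\psi,\sigma(0),m,b)$ is independent of $(U(t))_{t\ge0}$.

Let $f$ be a smooth function of $\sigma(0),m,b$ and finitely many $\psi(s)$, bounded and with bounded derivatives. Put $A(s)=\E[f\sigma(s)]$.
Since $m$ and $b$ are also limits of future averages, $f$ is determined by the chain from $\sigma(0)$ on.
For $s<0$, Eq.~\eqref{eq:bwd} then gives
\[
\E[f\delta(s)]=A(s+1)-A(s),\qquad A(s)=\E[f\,m_{|s|}(0)].
\]
By Eq.~\eqref{eq:hankel}, the map $\rho^k\mapsto m_k(0)$ extends to an isometry from $L^2$ of the measure representing $C$.
Hence $A(-k)$ is the moment sequence of a finite signed measure on $[0,1]$, and $\sum_{s<0}|A(s+1)-A(s)|<\infty$.

Apply Eq.~\eqref{eq:ibp} with $g=\xi_{s_0}(t)$, and let $s_0\to-\infty$ by dominated convergence:
\begin{align*}
\E[\psi(t)f]={}&\sum_{s\ge0}\cN(t-s)\,\E\frac{\partial f}{\partial\psi(s)}-\cN(t+1)A(0)\\
&+\sum_{s<0}\Big\{\cN(t-s)\big[A(s+1)-A(s)\big]+K(t-s)A(s)\Big\}.
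\end{align*}
By Eq.~\eqref{eq:bathfdt}, the last sum telescopes to $\cN(t+1)A(0)$. What remains is Stein's characterization of a Gaussian law.
Thus \emph{$\psi$ is a centered Gaussian process of covariance $\cN$, independent of $(\sigma(0),m,b)$.}

In particular, $x(0)=b+\cN(0)\sigma(0)+\sqrt{\cN(0)}\,Z$.
Equation~\eqref{eq:bwd} also gives $\E[\sigma(0)\,|\,x(0),m,b]=\tanh x(0)$.
By Bayes' rule, these two facts force $\E[\sigma(0)\,|\,m,b]=\tanh b$; for $\beta=0$ this is immediate, since $x=b=0$.
The same holds at every time, and averaging over time gives
\begin{equation}
m=\tanh b .
\label{eq:tap}
\end{equation}

\section{The plateau}
\label{sec:plateau}

\subsection{Liquid and frozen states}

\paragraph{Proof of Theorem~\ref{thm:states}(ii).}
By Eqs.~\eqref{eq:static} and \eqref{eq:tap},
\[
q=\E\tanh^2b\le\E[b\tanh b]=\langle b,m\rangle\le\beta(1-r)q .
\]
If $q>0$, then $\beta(1-r)\ge1$. Since $r=\beta(1-q)(1-r^2)$, this implies $1-q\le r/(1+r)<1/2$.

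\paragraph{Proof of Theorem~\ref{thm:states}(iii) and (iv).}
By Eq.~\eqref{eq:sync}, the law of $\sigma(0)x(0)$ is $\ell*\mathsf N(\beta c,\beta c)$.
By Eq.~\eqref{eq:gibbs}, it is also $\mathrm{law}(\sigma(0)b)*\mathsf N(\cN(0),\cN(0))$. Dividing characteristic functions gives
\[
\ell=\mathrm{law}(\sigma(0)b)*\mathsf N(\beta r,\beta r).
\]
If $q=0$, then $m=b=0$ and $r=\RR(\beta)$, so $\ell=\ell_\beta$. In that case Eq.~\eqref{eq:dyson} also gives $1+e=\tilde G_+(1)=1+r$.
Conversely, if $\ell=\ell_\beta$, then $\sigma(0)b\sim\mathsf N(v,v)$ with $v=v_\beta(0,q)$. Hence $q=\E[\sigma(0)\tanh b]=\Psi(v)$.

\subsection{A variational bound}

It remains to prove Theorem~\ref{thm:states}(i). We first realize Eq.~\eqref{eq:gibbs} as part of a Markov chain.

\paragraph{Markovian form.}
Let $\mathsf W$ be Gaussian white noise on $L^2(\lambda)$, independent of $(\sigma,b)=(\sigma(0),b)$, and put $Y(a)=\sigma\int a\,d\lambda+\mathsf W(a)$.
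By the Cameron--Martin formula, the conditional mean of $\sigma$ given $(Y,b)$ is $\tanh(b+Y(1))$.
We alternate two moves.
\begin{itemize}
\item The move $\mathsf A$ keeps $\sigma$ and replaces $\mathsf W(a)$ by $\mathsf W(\rho a)+\mathsf W'(\sqrt{1-\rho^2}\,a)$, with fresh noise $\mathsf W'$.
\item The move $\mathsf S$ keeps $Y$ and resamples $\sigma$ given $(Y,b)$.
\end{itemize}
On $L^2$ of the joint law, $\mathsf S$ is an orthogonal projection and $\mathsf A$ is a positive self-adjoint contraction. The operator $\mathsf A^{1/2}$ is the same move with $\sqrt\rho$ in place of $\rho$.
Iterating the moves and using Eq.~\eqref{eq:bathfdt} shows that the successive fields $b+Y(1)$ are those of Eq.~\eqref{eq:gibbs}. Since $\mathsf A\sigma=\sigma$,
\[
C(n)=\E\big[\sigma\,(\mathsf A^{1/2}\mathsf S\mathsf A^{1/2})^n\sigma\big].
\]
For $0\le z<1$ and any nonzero $f\in L^2$, the Cauchy--Schwarz inequality therefore gives
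\begin{equation}
y(z):=(1-z)\sum_{n\ge0}z^nC(n)\ge\frac{(1-z)\,\E[\sigma f]^2}{\E f^2-z\,\E(\mathsf S\mathsf A^{1/2}f)^2}.
\label{eq:var}
\end{equation}

\paragraph{The test function.}
Put $a(\rho)=\rho(1-z)/(1-\rho z)$ and
\[
v=\int a\,d\lambda,\qquad s=\int a^2\,d\lambda,\qquad s'=\int\frac{a^2}\rho\,d\lambda .
\]
The identity $a^2/\rho=za^2+(1-z)a$ gives $s'=zs+(1-z)v$, and $s\le s'\le v$.
If $v=0$, the bound $y(z)\ge\Psi(v)$ is trivial. Otherwise, take
\[
f=\E_Z\tanh\big(v\sigma+\mathsf W(a/\sqrt\rho)+\sqrt{v-s'}\,Z\big).
\]
Then $\E[\sigma f]=\Psi(v)$. Moreover, $\mathsf A^{1/2}f=\E_Z\tanh(Y(a)+\sqrt{v-s}\,Z)$ depends only on $Y$, so it is fixed by $\mathsf S$.

The denominator in Eq.~\eqref{eq:var} is thus $\theta(s')-z\theta(s)$, where
\[
\theta(s)=\E_{Z'}\big[\E_Z\tanh(v+\sqrt s\,Z'+\sqrt{v-s}\,Z)\big]^2 .
\]
The Hermite expansion writes $\theta$ as a power series with nonnegative coefficients, so $\theta$ is convex on $[0,v]$.
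Hence the denominator is at most $(1-z)\theta(v)=(1-z)\Psi(v)$, and $y(z)\ge\Psi(v)$.

Finally, $\tilde G(z)=1-y(z)$, and Eq.~\eqref{eq:lambda} gives
\[
v=\beta\big(r-\tilde\Gamma(z)\big)=v_\beta(q,y(z)).
\]
As $z$ runs from $0$ to $1$, $y(z)$ runs continuously from $1$ to $q$. This is Eq.~\eqref{eq:cond}, and Theorem~\ref{thm:states} is proved.

\section{Consequences for the two dynamics}
\label{sec:dyn}

We return to finite $N$ and take $\beta_1$ to be the $\beta$ of Theorem~\ref{thm:main}.
Put $\iota(s)=\E\cD(\nu_s)/N$ for SyncMC and $\iota(s)=\E\cI(\nu_s)/N$ for MH. By Lemma~\ref{lem:flux}(iii), $\E\cD(\nu_s)\le N\iota(s)$ in both cases.

For MH and a given final time $t'$, let $f_s(\sigma)=\E[\sigma(t')\,|\,J,\sigma(s)=\sigma]$.
Then $f_s(\sigma(s))$ is a martingale of squared length at most $N$. Writing $\cE_s$ for the form $\cE$ under $\nu_s$, we have
\begin{equation}
\int^{t'}\cE_s(f_s)\,ds\le N .
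\label{eq:mart}
\end{equation}
This is the only smoothness of the MH semigroup that we need.

\subsection{Below $T_d$: proof of Theorem~\ref{thm:main}(a)}

Every law has $\KL(\nu\|\mu_\beta)\le(\beta+\log2)N$, so $\int_0^\infty\iota\le\beta+\log2$.
The times $t$ with $\int_t^{t+\tau}\iota>\delta$ therefore have measure at most $\tau(\beta+\log2)/\delta$.
It suffices to prove $\liminf Q_N(t,\tau)\ge q_*$ along any sequence of sizes, initial laws and times with $\int_t^{t+\tau}\iota\to0$.

By Lemma~\ref{lem:linear}, the data at a uniformly chosen time of the window approach $\cK$ in probability.
Since $\beta>\beta_d$, the value $q=0$ violates Eq.~\eqref{eq:cond}. By Theorem~\ref{thm:states}(i) and (ii), every state at this $\beta$ has $C(n)\ge q\ge q_*$ for all $n$.
For SyncMC, $\E\,\sigma(s)\cdot\sigma(s+n)/N$ is the mean of $c_{0n}$ at time $s$, and the claim follows.

For MH, take $u=m_{n+1}$. On $\cK$ we have $C(2n)-C(2n+2)\le1/n$, because $C$ is a moment sequence on $[0,1]$.
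Lemma~\ref{lem:step}(i) and (iii) then give $\int_t^{t+\tau}\E\,\cE_s(u)\,ds\le(\kappa\tau/n+o(1))N$. For $t\le s\le t'\le t+\tau$,
\[
\frac d{ds}\E\big[u(\sigma(s))\cdot\sigma(t')\big]=\E\sum_iw_i\,\partial_iu\cdot f_s(\sigma^i).
\]
By Lemma~\ref{lem:flux}(ii) and Eq.~\eqref{eq:mart},
\[
\big|\E\,u(\sigma(t))\cdot\sigma(t')-\E\,u(\sigma(t'))\cdot\sigma(t')\big|\le\big(\sqrt{\kappa\tau/n}+o(1)\big)N .
\]
Lemma~\ref{lem:flux}(i), applied to $a_i=\partial_i|u|^2$, shows that $\E|u(\sigma(s))|^2$ varies by $o(N)$ over the window.
Let $\bar\sigma$ be the time average of $\sigma$ over the window. The inequality $|\bar\sigma|^2\ge2u(\sigma(t))\cdot\bar\sigma-|u(\sigma(t))|^2$ now gives
\[
Q_N(t,\tau)\ge\frac1\tau\int_t^{t+\tau}\E\big[2c_{0,n+1}-c_{n+1,n+1}\big](t')\,dt'-2\sqrt{\kappa\tau/n}-o(1).
\]
On $\cK$ the bracket equals $2C(n+1)-C(2n+2)\ge q_*$. Letting $N\to\infty$ and then $n\to\infty$ completes the proof.

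\subsection{Above $T_d$: proof of Theorem~\ref{thm:main}(b)}

\paragraph{The liquid states are isolated.}
Now $\beta_1<\beta_d$. By Theorem~\ref{thm:states} and Eq.~\eqref{eq:above}, $\cK$ is the disjoint union of the compact sets
\[
\cK_0=\{q=0\}=\{\ell=\ell_\beta\},\qquad \cK_1=\{C(n)\ge1/2\text{ for all }n\}.
\]
By Dini's theorem, $C(n)\to0$ uniformly on $\cK_0$.

Choose functions $\varphi_k$ that determine measures and are bounded by one together with their first two derivatives. Put $d=\sum_k2^{-k}|\ell(\varphi_k)-\ell_\beta(\varphi_k)|$.
As a function of $(\beta,\sigma)$, $d$ is Lipschitz in $\beta$, and $Nd$ is extensive.
There is $d_0>0$ such that $d=0$ on $\cK_0$ and $d\ge6d_0$ on $\cK_1$. Lemma~\ref{lem:linear} gives, at each time $t$,
\begin{equation}
\Prob(d_0\le d\le5d_0)\le\kappa\,\iota(t)+o(1).
\label{eq:moat}
\end{equation}
Here and below, $o(1)$ refers to $N\to\infty$ at fixed $M$ and bounded times.

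\paragraph{Leaving the liquid requires dissipation.}
Let $\chi$ be zero on $[0,2d_0]$, one on $[4d_0,\infty)$ and linear in between. Put $p(t)=\E\chi(d)$, evaluated at $(\beta(t),\sigma(t))$, so that $p(0)=0$. We claim that, for large $M$,
\begin{equation}
p(t)\le\kappa\int_0^t\iota(s)\,ds+o(1).
\label{eq:leak}
\end{equation}
For SyncMC, $\chi(d)$ can change in a step only if $d\in[d_0,5d_0]$ or if the spin update changes $d$ by more than $d_0/2$. Equation~\eqref{eq:moat} and Lemma~\ref{lem:step}(iii) bound these two probabilities.
For MH and large $N$, $\sum_i(\partial_i\chi(d))^2\le(\kappa/N)\,\mathbf 1\{d_0\le d\le5d_0\}$, and the derivative of $\chi(d)$ in $\beta$ vanishes outside the same event.
Lemma~\ref{lem:flux}(i) and Eq.~\eqref{eq:moat} then give $p'\le\kappa\iota+o(1)$.

\paragraph{Staying in the liquid makes the dissipation small.}
For fixed $\sigma$, the variable $(1+e)/2$ has the beta law with parameters $(N/4,N/4)$. By Jensen's inequality and Laplace's method, the partition function $Z_N$ satisfies
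\[
\frac1N\E\log Z_N\le\log2+\max_{|e|<1}\Big[\frac{\beta e}2+\frac14\log(1-e^2)\Big]+o(1)=\log2+\frac12\int_0^\beta\RR+o(1).
\]
The quantity $N^{-1}\E[\log Z_N-\KL(\nu_t\|\mu_{\beta(t)})]$ is the mean entropy per spin plus $\beta(t)\E e/2$.
It starts at $\log2$, gains at least $\iota\,dt$ from the dynamics, and gains $\frac12\E e\,d\beta$ from cooling. Hence
\begin{equation}
\Delta(t):=\int_0^t\iota+\frac1N\E\,\KL(\nu_t\|\mu_{\beta(t)})\le\frac12\int_0^t\big|\RR(\beta(s))-\E e(s)\big|\,d\beta(s)+\frac\kappa M+o(1).
\label{eq:balance}
\end{equation}
The term $\kappa/M$ accounts for discrete time.

For $\epsilon>0$, the closed set $\{|e-\RR(\beta)|\ge\epsilon,\ d\le4d_0\}$ misses $\cK$, by Theorem~\ref{thm:states}(iii).
The integrand in Eq.~\eqref{eq:balance} is therefore at most $\epsilon+2p+\kappa_\epsilon\iota+o(1)$. With Eq.~\eqref{eq:leak}, for $t\le M$,
\[
\Delta(t)\le\kappa\epsilon+\frac\kappa M\int_0^t\Delta(s)\,ds+\frac{\kappa_\epsilon}M\big(\Delta(t)+1\big)+o(1).
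\]
Gronwall's inequality gives $\limsup_M\limsup_N\Delta(M)\le\kappa\epsilon$. Since $\epsilon$ is arbitrary, the assertion on relative entropy follows.

\paragraph{Decay of correlations.}
The function $\Delta$ does not increase after time $M$. Hence $\int\iota$ and $p$ vanish on $[M,M+\tau]$ when $N\to\infty$ and then $M\to\infty$.
By Lemma~\ref{lem:linear}, the data at a uniformly chosen time of this window approach $\cK_0$ in probability.
For SyncMC, the uniform decay of $C$ on $\cK_0$ finishes the proof.

For MH, write $\sigma-m_n=(1-P)u$ with the regular map $u=\sum_{k<n}m_k$.
Let $L_x$ be the heat-bath generator of $\pi_x$. Then $u-\pi_xu=-L_xu_x$, where $u_x=\int_0^\infty(e^{tL_x}u-\pi_xu)\,dt$.
Since $\sigma_i\partial_ie^{tL_x}u=e^{-t}e^{tL_x}(\sigma_i\partial_iu)$, the map $u_x$ satisfies the second bound in Eq.~\eqref{eq:reg} with the constant of $u$.
Apply Lemma~\ref{lem:flux}(ii) conditionally on $x$, and average with Lemma~\ref{lem:flux}(iii). For $s\le t'$, with $\varepsilon_s=\E\,\cE_s(f_s)/N$, this gives
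\[
\frac1N\big|\E\,\sigma(s)\cdot\sigma(t')\big|\le\big(\E c_{nn}(s)\big)^{1/2}+\kappa_n\Big(\sqrt{\varepsilon_s}+\sqrt{\iota(s)(1+\varepsilon_s)}\Big).
\]
Averaging over $s\le t'$ in the window and using Eq.~\eqref{eq:mart}, we find
\[
\limsup_{M\to\infty}\limsup_{N\to\infty}Q_N(M,\tau)\le2\sup_{\cK_0}C(2n)^{1/2}+\kappa_n\tau^{-1/2}.
\]
Let $\tau\to\infty$ and then $n\to\infty$. This proves Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:disc}

The two dynamics have the same transition temperature because both are driven, by the decrease of the free energy, toward the same set $\cK$.
Below $T_d$ this set contains no liquid state. Above $T_d$ its liquid states are isolated, and slow cooling does not dissipate enough to leave them.
For the SyncMC process started from any state of $\cK$, the FDT and the local equilibrium of spin and bath used in Ref.~\cite{K1} are now derived, as Eqs.~\eqref{eq:fdt} and \eqref{eq:gibbs}.

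Several questions remain.
Our bound on the plateau is not expected to be sharp: at $T=0.1$ we have $q>0.7$, whereas one-step aging predicts $q=0.981$.
We have not shown that the two dynamics select the same frozen state, and our results say nothing about the fluctuation--dissipation ratio on slow time scales.
Above $T_d$ we have not excluded frozen states, which is why Theorem~\ref{thm:main}(b) uses slow cooling and not an abrupt quench.
Finally, Sec.~\ref{sec:eff} uses $J^2=I$, and other spectra would need an extension of that argument.

\appendix

\section{One-step estimates}
\label{app:step}

\paragraph{Proof of Lemma~\ref{lem:step}(i).}
The gradient of $a\cdot F(x)$ is $\mathrm{Cov}_{\pi_x}(a\cdot f,\sigma)$.
Its length is at most the standard deviation of $a\cdot f$, which is at most $\Lambda|a|$ by Eq.~\eqref{eq:subg}. Thus $F$ is Lipschitz.

The density of $\mathsf N(B\sigma^i,B)$ with respect to $\mathsf N(B\sigma,B)$ is $R_i=\exp(-2\sigma_i(x-B\sigma)_i-2B_{ii})$.
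The covariance matrix of the $R_i$ has entries $e^{4\sigma_i\sigma_jB_{ij}}-1$.
The operator norm is submultiplicative under entrywise products, so this matrix has norm at most $e^{4\|B\|}$.
Since $a\cdot\partial_iPf=\mathrm{Cov}(a\cdot F,R_i\,|\,\sigma)$, we obtain
\[
\sum_i(a\cdot\partial_iPf)^2\le e^{4\|B\|}\,\mathrm{Var}(a\cdot F(x)\,|\,\sigma).
\]
The Gaussian Poincar\'e inequality shows that $Pf$ is regular. Summing over an orthonormal basis of vectors $a$ and using $|F|^2\le\pi_x|f|^2$ gives the last claim.

\paragraph{Proof of Lemma~\ref{lem:step}(ii).}
Put $\Phi(x)=\log\pi_x(d\nu/d\mu_\beta)$. The law of $x$ given $\sigma'$ is $\mathsf N(B\sigma',B)$ tilted by $e^\Phi$.
We have $\nabla\Phi=\E[\sigma|x]-\tanh x$, so Pinsker's inequality and superadditivity of relative entropy give $\E|\nabla\Phi(x)|^2\le2\cD$.
The Gaussian logarithmic Sobolev inequality bounds the mean relative entropy in the statement by $\|B\|\cD$.

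By Talagrand's transport inequality, given $\sigma'$ we can couple $x$ to $x'\sim\mathsf N(B\sigma',B)$ with $\E|x-x'|^2\le2\|B\|^2\cD$.
Since $\sigma'$ given $x$ has law $\pi_x$, the chain rule gives
\[
\cD(\nu P)\le\KL\big(\mathrm{law}(\sigma',x')\,\|\,\mathrm{law}(\sigma',x)\big)\le\E[\Phi(x)-\Phi(x')].
\]
The last expression is the sum of the relative entropies in the two directions.
The function $\Phi+|x|^2/2$ is convex, so this is at most $\E[\nabla\Phi(x)\cdot(x-x')+|x-x'|^2/2]\le\kappa\cD$.

\paragraph{Proof of Lemma~\ref{lem:step}(iii).}
By Eq.~\eqref{eq:subg}, the event $|W-\pi_xW|>\epsilon N/2$ has $\pi_x$-probability at most $2e^{-\epsilon^2N/8\Lambda^2}$.
Apply this to $\sigma'$ directly, and to $\sigma$ through Eq.~\eqref{eq:ent}.

\paragraph{Proof of Lemma~\ref{lem:flux}.}
Write $\alpha'=\alpha_i(\sigma^i)$. By antisymmetry, $\sum\alpha a=\frac12\sum(\sqrt\alpha-\sqrt{\alpha'})(\sqrt\alpha+\sqrt{\alpha'})a$.
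Part (i) follows from the Cauchy--Schwarz inequality and $4(\sqrt\alpha-\sqrt{\alpha'})^2\le(\alpha-\alpha')\log(\alpha/\alpha')$.

For (ii), the function $a_i=\partial_iu\cdot(f+\frac12\partial_if)$ is antisymmetric, and $\E_\nu\sum_iw_ia_i^2\le2\Lambda^2(N+\cE(f))$.
The summands in (ii) are $a_i\mp\frac12\partial_iu\cdot\partial_if$. Apply (i) to the first term and the Cauchy--Schwarz inequality to the second.

For (iii), tensorization of entropy and Jensen's inequality give $\KL(\nu(\cdot|x)\|\pi_x)\le\cI^x$.
Let $w_i^x$ be the heat-bath rates of $\pi_x$ and $\bar w_i(\sigma)=\E[w_i^x(\sigma)\,|\,\sigma]$.
The equilibrium weight of $(\sigma,x)$ times $w_i^x(\sigma)$ is unchanged by flipping spin $i$.
Hence the $\bar w_i$ are reversible for $\mu_\beta$, and $\E\cI^x$ and $\E\cE^x$ equal $\cI$ and $\cE$ computed with these rates.
Reversible rates bounded by one are at most the MH rates, and both quantities increase with the rates.

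\section{Gaussian innovations}
\label{app:innov}

We prove Lemma~\ref{lem:innov}. Let $H_t$ be the history consisting of $\sigma(t)$ and of $\sigma(s),J\sigma(s),\zeta(s),J\zeta(s),U(s)$ for $s<t$.

\paragraph{Independent initial condition.}
Suppose first that $\sigma(0)$ is uniform and independent of $J$. The dynamics uses $J$ only through the products recorded in the history.
Given $H_t$, the restriction of $J$ to $V_t^\perp$ is therefore a uniformly rotated involution, with trace at most $\dim V_t=o(N)$ in absolute value.
Thus $Je_t=a\,e_t+\sqrt{1-a^2}\,e'$, where $e'$ is uniform on the sphere of radius $\sqrt N$ orthogonal to $V_t$ and $e_t$, and $(1+a)/2$ has a beta law with parameters $N/4+o(N)$.

For any $\epsilon>0$, the vector $Je_t$ can consequently be coupled to a standard Gaussian vector independent of $H_t$, at distance at most $\epsilon\sqrt N$ except with exponentially small probability.
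Apart from a similar exception, $\zeta(t)$ is within $\epsilon\sqrt N$ of its normalized projection orthogonal to $V_t,e_t,Je_t$. The same argument then applies to $J\zeta(t)$.

Repeat this over a fixed window. For a bounded Lipschitz test function, Hoeffding's inequality controls the empirical average over sites, conditionally on $H_{s_0}$.
A net of size $e^{O(\dim V_{s_0})}=e^{o(N)}$ makes the estimate uniform in $v_1,\dots,v_k$.
Hence (i) and (ii) hold to any fixed accuracy with failure probability exponentially small in $N$, uniformly in $H_{s_0}$.

\paragraph{Arbitrary initial condition.}
Let $k_t$ be the relative entropy of the actual law of $H_t$ with respect to its law in the independent case.
By data processing, $k_t$ is nondecreasing and at most $N\log4$.
Let $L_N\to\infty$ as slowly as desired. Among $L_N$ consecutive blocks of length $2L_N$, there is one over which $k_t$ increases by at most $N\log4/L_N$. Take $t_N$ to be its midpoint.

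By the chain rule, the conditional law of any fixed window around $t_N$, given the history before it, is at mean relative entropy $o(N)$ from the independent case.
Equation~\eqref{eq:ent} now transfers (i) and (ii) to the actual law.

\begin{thebibliography}{99}
\bibitem{MPR} E. Marinari, G. Parisi, and F. Ritort, J. Phys. A \textbf{27}, 7647 (1994).
\bibitem{K1} Y. Kabashima, Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ, arXiv:2610.24942.
\bibitem{K2} Y. Kabashima, Synchronous Monte Carlo method and its application to a mean-field spin glass model, arXiv:2609.38790.
\bibitem{K3} Y. Kabashima, Parisi's solution of the Sherrington--Kirkpatrick model from synchronous Monte Carlo dynamics, arXiv:2610.05557.
\bibitem{CK} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. \textbf{71}, 173 (1993).
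\bibitem{RSF} S. Rangan, P. Schniter, and A. K. Fletcher, IEEE Trans. Inf. Theory \textbf{65}, 6664 (2019).
\bibitem{Fan} Z. Fan, Ann. Statist. \textbf{50}, 197 (2022).
\bibitem{OAI} OpenAI, All-temperature pressure for orthogonally invariant Ising spin glasses, preprint, github.com/openai/math (2026).
\bibitem{FMWW} Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen, Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model, arXiv:2607.10102.
\bibitem{MS} A. Montanari and G. Semerjian, J. Stat. Phys. \textbf{125}, 23 (2006).
\bibitem{AMS} A. El Alaoui, A. Montanari, and M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.
\bibitem{GJK} D. Gamarnik, A. Jagannath, and E. C. K{\i}z{\i}lda\u{g}, Shattering in the Ising pure $p$-spin model, arXiv:2307.07461.
\bibitem{CDK} L. F. Cugliandolo, D. S. Dean, and J. Kurchan, Phys. Rev. Lett. \textbf{79}, 2168 (1997).
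\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, arXiv:2405.20849.
\bibitem{Bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{Mon} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{Gotze} W. G\"otze, \emph{Complex Dynamics of Glass-Forming Liquids} (Oxford University Press, 2009).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013), Chaps.~4--6 and 8.
\end{thebibliography}

\end{document}
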